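# ROOT-N ESTIMATION WITHOUT MIXING FOR NOISY PLANAR GIBBSIAN FIELDS WITH INVERTIBLE, SYMMETRIC NEAREST-NEIGHBOUR INTERACTIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A nearest-neighbour Gibbsian field on $\mathbf Z^2$ is observed on a square $D$ through unknown memoryless noise, all alphabets being finite. We assume that the two interaction matrices are invertible, that one of them is symmetric, and that distinct colours have distinct emission laws. The noise need not be invertible: a field with many colours may be seen through one bit per site. We estimate the potential and the noise, up to relabelling, at rate $|D|^{-1/2}$. For affine models with a fixed labelling, a one-step correction is asymptotically normal after studentization and provides a $\chi^2$ test of fit. These results hold at every parameter satisfying the assumptions and for every boundary condition, including critical points and coexisting phases. Rates for the maximum likelihood estimator follow. The proofs are in the appendix.

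Math. Reviews Classification: Primary 62M40; Secondary 62F12, 82B20.

Keywords: hidden Markov random field; noisy data; coding method; phase transition; reflection positivity; asymptotic normality.

## 1. Introduction

For a perfectly observed Markov field, a phase transition does not prevent inference. Besag's coding method [1] uses windows that are independent once the rest of the picture is fixed. It needs neither simulation nor mixing, and it leads to the usual standard errors and tests. The pseudo-likelihood estimator is also asymptotically normal without mixing, after studentization (Comets and Janžura [2]).

Noise destroys the Markov property on which these methods rest. Younes [3], [4] computes the maximum likelihood estimator (m.l.e.) for imperfect observations by a stochastic gradient algorithm, and proves its consistency. Three questions are left open in [3].

- Consistency is proved under an identifiability assumption, and without a rate.
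- The algorithm is shown to converge only locally, under Dobrushin's condition, and no general method supplies a starting point.
- The Gaussian approximation behind the $\chi^2$ stopping rule is justified only under mixing.

Behind all three is one problem: does a noisy field allow inference of the classical kind, whatever its phase? We show that it does, for nearest-neighbour fields in the plane under the three conditions (R1)–(R3) below.

Let $F=\{1,\dots,q\}$, $q\ge2$, be the set of colours, and let $G$ be a finite set of observable values. The hidden field $X$ has energy

$$\sum_s\big[\lambda_0(x_s)+\lambda_1(x_s,x_{s+(1,0)})+\lambda_2(x_s,x_{s+(0,1)})\big].\tag{1}$$

Without loss of generality, $\lambda_0$ and all rows and columns of $\lambda_1,\lambda_2$ sum to zero. Given $X$, the observations $Y_s$ are independent with laws $K(X_s,\cdot)$, where $K$ is a stochastic matrix from $F$ to $G$. Let $\mathcal P$ be the set of all parameters $\theta=(\lambda_0,\lambda_1,\lambda_2,K)$, and put $W_j(a,b)=e^{-\lambda_j(a,b)}$. We call $\theta$ *regular* if:

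- **(R1)** the matrices $W_1$ and $W_2$ are invertible;
- **(R2)** $W_2$ is symmetric;
- **(R3)** the rows of $K$ are pairwise distinct.

Normalizing the potential preserves (R1) and (R2). None of the conditions restricts the strength of the interaction.

The closest earlier results are the following. Comets and Gidas [5] prove consistency of the m.l.e. for identifiable models, irrespective of phase transitions. Frigessi and Piccioni [6] give consistent estimators for the zero-field Ising model with flipped data, and Almeida and Gidas [7] give variational estimators for fields with continuous values. Lai and Lim [8] obtain efficient estimators under correlation decay assumptions. Goel, Kane and Klivans [9] learn Ising models from independent corrupted samples by inverting the noise. Lee, Mukherjee and Mukherjee [10] estimate the mean of a symmetric two-component Gaussian mixture at the parametric rate for arbitrarily dependent labels, but do not estimate the interaction. For hidden Markov chains, an invertible ergodic transition matrix and distinct emission laws give identifiability [11], and asymptotic normality is classical [12]. We know of no earlier theorem for fields that gives the parametric rate, or a normal limit, at every parameter of a class allowing both phase transitions and unknown non-invertible noise.

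Several ideas are borrowed. We treat the hidden boundary of each window as an incidental parameter, as in Kiefer and Wolfowitz [13], and remove it by a projection, as in Bonhomme's functional differencing [14]. The count of volume against boundary that makes this possible also underlies the parent Hamiltonians of tensor networks [15]. We use the transfer-matrix automorphism [16] and reflection positivity [17] in their standard forms. The work consists in showing that the projection loses no direction of the parameter, at any regular point and in any phase.

## 2. Parameter estimation

### 2.1 Windows with a hidden boundary

For finite $B\subset\mathbf Z^2$, let $\partial B$ be the set of sites outside $B$ with a neighbour in $B$. Let $D$ be a square. We say that the data *have parameter $\theta$ on $D$* if the noise is $K$ and, whenever $B\cup\partial B\subset D$, the law of $X_B$ given $X_{D\setminus B}$ is the Gibbs law defined by (1). This covers free, periodic and fixed boundary conditions. It also covers all infinite-volume Gibbs measures, homogeneous or not. Limits are taken as $|D|\to\infty$.

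Put $R_m=[-m,m]^2$, so that $|\partial R_m|=8m+4$. Define the matrix

$$M_m(\theta)(y,\xi)=P_\theta(Y_{R_m}=y\mid X_{\partial R_m}=\xi),$$

and let $\mathcal C_m(\theta)$ be the convex hull of its columns. Whatever the phase, the law of an observed window lies in $\mathcal C_m(\theta)$.

The matrix has $|G|^{(2m+1)^2}$ rows and only $q^{8m+4}$ columns. For large $m$, many functions of the observed window therefore have mean zero under every hidden boundary condition. These functions replace the Markov property. Our main result says that they determine the parameter to first order.

Permuting the colours does not change $\mathcal C_m(\theta)$. We write $\delta(\theta,\theta')$ for the least Euclidean distance between $\theta$ and a relabelling of $\theta'$.

**Theorem 1.** *Let $\Theta\subset\mathcal P$ be compact and let $\theta_*\in\Theta$ be regular. There are $m_0$ and $c_0>0$ such that*

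$$\|Q-Q_*\|\ge c_0\,\delta(\theta,\theta_*)$$

*for all $\theta\in\Theta$, $Q\in\mathcal C_{m_0}(\theta)$ and $Q_*\in\mathcal C_{m_0}(\theta_*)$.*

The other points of $\Theta$ need not be regular. In particular, the identifiability assumption of [3] holds, up to relabelling, at every regular point.

### 2.2 A coding estimator

Place in $D$ a grid of $N_m=\lfloor |D|^{1/2}/(2m+3)\rfloor^2$ disjoint squares of side $2m+3$. Take the translate of $R_m$ at the centre of each, and let $\widehat Q_m$ be the empirical law of the patterns observed in these windows. Let $m_D\to\infty$, as slowly as one likes, with $2m_D+3\le|D|^{1/2}$. Define $\widetilde\theta$ as a minimizer on $\Theta$ of

$$\sum_{m=0}^{m_D}2^{-m}\operatorname{dist}\big(\widehat Q_m,\mathcal C_m(\theta)\big).\tag{2}$$

The data enter only through pattern counts. No simulation is needed, and no partition function other than those of the windows.

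**Theorem 2.** *Let $\Theta$ be compact and let $\theta_*\in\Theta$ be regular. There are $c,C>0$ such that, for all large $D$, all data with parameter $\theta_*$ on $D$, and all $x>0$,*

$$P\big(|D|^{1/2}\,\delta(\widetilde\theta,\theta_*)\ge x\big)\le Ce^{-cx^2}.$$

### 2.3 Normal limit and test of fit

Suppose now that $\Theta$ lies in a given affine space of dimension $d\ge1$. In this subsection, derivatives are taken along that space.

For a given $m$, let $\widetilde M$ be obtained from $M_m(\widetilde\theta)$ by replacing all singular values below $|D|^{-1/4}$ by zero, and let $\widetilde M^+$ be its pseudo-inverse. Let $\widetilde\Delta=\operatorname{diag}(\widehat Q_m)^{-1/2}$, and let $\widetilde\Pi$ be the orthogonal projection onto $(\operatorname{Ran}\widetilde\Delta\widetilde M)^\perp$. Define a matrix $\widetilde B$ with $d$ columns by

$$\widetilde Bv=\widetilde\Pi\widetilde\Delta\;\partial_vM_m(\widetilde\theta)\,\widetilde M^+\widehat Q_m .$$

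One least squares step gives

$$\widehat v=\arg\min_v\|\widetilde\Pi\widetilde\Delta\widehat Q_m-\widetilde Bv\|,\qquad \widehat\theta=\widetilde\theta+\widehat v,\qquad U=N_m\|\widetilde\Pi\widetilde\Delta\widehat Q_m-\widetilde B\widehat v\|^2.\tag{3}$$

The window can be chosen from the data. Put

$$\widetilde\kappa_m=\min_{v,\mu}\ \operatorname{dist}\big(\partial_vM_m(\widetilde\theta)\,\widetilde M^+\widetilde M\mu,\ \operatorname{Ran}\widetilde M\big),\tag{4}$$

where $v$ runs over unit vectors and $\mu$ over probabilities on $F^{\partial R_m}$. Select the least $m\le m_D$ with $\widetilde\kappa_m>|D|^{-1/4}$.

**Theorem 3.** *Let $\Theta$ be a compact subset of $\mathcal P$ in an affine space of dimension $d$. Assume that $\theta_*\in\Theta$ is regular, that $\Theta$ contains no other relabelling of $\theta_*$, and that $K_*$ has no zero column. For each $D$, let the data have parameter $\theta_*$ on $D$.*

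*With probability tending to one, the selected $m$ equals a constant and (3) is well defined. For this $m$, and also for every fixed large enough $m$,*

$$\big(N_m\widetilde B^{T}\widetilde B\big)^{1/2}(\widehat\theta-\theta_*)\Rightarrow\mathcal N(0,I_d),\qquad U\Rightarrow\chi^2_\nu ,$$

*where $\nu=|G|^{(2m+1)^2}-\operatorname{rank}M_m(\theta_*)-d$. The convergence is joint, with independent limits. The rank of $\widetilde M$ equals that of $M_m(\theta_*)$ with probability tending to one.*

The matrix $\widetilde B^T\widetilde B$ need not converge, since it follows the phase in which the picture happens to be.

### 2.4 Maximum likelihood

Let $\psi_{\theta,D}$ be the law of $Y_D$ under free, periodic or fixed boundary conditions. Let $\theta^{\rm ML}$ maximize $\psi_{\theta,D}(Y_D)$ on $\Theta$.

**Theorem 4.** *Let $\Theta$ be compact and let $\theta_*\in\Theta$ be regular.*

*(a) There is $c>0$ such that, for all $\theta\in\Theta$,*
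$$\liminf |D|^{-1}\,\mathrm{KL}(\psi_{\theta_*,D}\,\|\,\psi_{\theta,D})\ge c\,\delta(\theta,\theta_*)^2 .$$

*(b) If $Y_D$ has law $\psi_{\theta_*,D}$, then $\delta(\theta^{\rm ML},\theta_*)=O_P\big((\log|D|/|D|)^{1/2}\big)$.*

*(c) If the data come from any infinite-volume Gibbs measure for $\theta_*$, then $\delta(\theta^{\rm ML},\theta_*)=O_P(|D|^{-1/4})$.*

Case (c) is the setting of the consistency theorem in [3], where the likelihood uses an approximate boundary condition.

## 3. Examples and remarks

### 3.1 The noisy Ising model

The experiments in [3] use a field with values $0,1$ and energy

$$\alpha\sum x_{ij}+\beta_1\sum x_{ij}x_{i-1,j}+\beta_2\sum x_{ij}x_{i,j-1}.$$

Conditions (R1) and (R2) hold exactly when $\beta_1\beta_2\neq0$. Three kinds of noise are considered there, each with a known level. Our theorems apply to all three with an unknown level.

- *Forgotten data.* Each 1 becomes 0 with probability $p<1$.
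- *Flipped data.* Each value is changed with probability $p<1/2$.
- *Additive Gaussian noise* of variance $\sigma^2$. We threshold the observations at $1/2$. This gives flipped data, with $p$ a smooth increasing function of $\sigma$.

### 3.2 The hidden Potts model

For the Potts model, $W_1=W_2=(e^\beta-1)I+\mathbf 1\mathbf 1^T$ up to normalization. This matrix is invertible for every $\beta\ne0$. Suppose that a site of colour $a$ shows 1 with probability $p_a$, and 0 otherwise, where $p_1<\dots<p_q$. Then $\beta$, the external field and all the $p_a$ are estimated at rate $|D|^{-1/2}$ from one binary picture, with asymptotically exact confidence regions. This includes the transition point, whether it is of first or second order. For $q\ge3$ the noise cannot be inverted site by site.

### 3.3 Limits of the results

Neither (R1) nor (R3) can simply be deleted. Without interaction the observations are i.i.d., and if all rows of $K$ are equal they are independent of $X$. We do not know whether (R2) is needed. Longer ranges, higher dimensions and noise that merges two colours exactly are not treated.

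The constants depend on $\theta_*$, and the window size comes from a compactness argument. It may be too large for direct use when $q$ is large. We do not claim that $\widehat\theta$ is efficient, or that the m.l.e. is asymptotically normal. Where the local convergence theorem of [3] applies, $\widetilde\theta$ supplies the consistent starting point it needs.

## Appendix: Proofs

### A.1 Introduction

The regular parameter $\theta_*$ is fixed, and a subscript $*$ refers to it. We choose coordinates on the affine hull of $\mathcal P$, which has dimension $d_0$. Finite-volume formulas are polynomial in $K$, so they extend smoothly to this hull. Derivatives are taken at $\theta_*$ unless stated otherwise. "Gibbs measure" always refers to infinite volume.

A *local function* $f$ depends on finitely many $X_s$. A *statistic* $g$ depends on finitely many $Y_s$, and $\mathcal V(B)$ is the space of statistics depending on $Y_B$. We write $\bar g=E_\theta[g\mid X]$; this operation is multiplicative for disjoint supports. Translations are denoted by $\tau_s$.

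Put $V=\mathbf R^F$. By (R3), a generic linear combination $k\in V$ of the columns of $K_*$ takes $q$ distinct values. We fix such a $k$. Then $k(X_s)$ is the conditional mean of a function of $Y_s$, and every function on $F$ is a polynomial in $k$. The difficulty is that each site is observed once, so that $k(X_s)^2$ need not be such a conditional mean.

Let $\pi_\theta(a|\eta)$ be the conditional probability of colour $a$ at the origin, given the four neighbours $\eta$. By our normalization, the energy at the origin is minus the centred version, in $a$, of $\log\pi_\theta(a|\eta)$. Averaging over neighbours then gives each $\lambda_j$. Hence

$$(\lambda_0,\lambda_1,\lambda_2)\text{ is a linear function of }\log\pi_\theta.\tag{5}$$

### A.2 Statement of two propositions

Theorem 1 follows from a global statement and a local one.

**Proposition 1.** *Let $\theta\in\mathcal P$. If a Gibbs measure for $\theta$ and a Gibbs measure for $\theta_*$ give the same law to $Y$, then $\theta$ is a relabelling of $\theta_*$.*

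**Proposition 2.** *There is $m_1$ with the following property. Let $m\ge m_1$ and $M=M_m(\theta_*)$. If $v\ne0$ and $\mu$ is a real vector with $M\mu\in\mathcal C_m(\theta_*)$, then $\partial_vM\,\mu\notin\operatorname{Ran}M$.*

The proof has four steps. We first represent statistics by products of operators, ordered by rows. We show next that these products fill a fixed proportion of the operator algebra. We then show that a statistic with a nonzero operator can be detected in every phase. Last, we use a dimension count to turn relations between unordered products into relations between statistics.

### A.3 Proof of the propositions

#### A.3.1 First step: transfer operators

In this step $\theta$ is any parameter satisfying (R1).

For $f$ depending on $R_m$, let $Z_mf(\xi)$ be the sum of $f$ against the Boltzmann weights of $R_m$ with boundary condition $\xi$. The weights include the sites of $R_m$ and the edges meeting $R_m$. Thus $E_\theta[f\mid X_{\partial R_m}]=Z_mf/Z_m1$.

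The set $\partial R_{m+1}$ consists of one outward neighbour of each site of $\partial R_m$, together with eight sites next to the corners of $R_{m+1}$. Fix the colours $\eta$ of those eight sites. For any function $\varphi$ on $F^{\partial R_m}$,

$$Z_{m+1}(\varphi f)(\cdot,\eta)=\mathbf W\,(\varphi\,\Omega\,Z_mf).\tag{6}$$

Here $\mathbf W$ accounts for the outward edges. It is a tensor product of copies of $W_1,W_2$ and their transposes, so it is invertible. The positive function $\Omega$ collects the other new weights, summed over the four corners. Neither depends on $f$ or $\varphi$.

For finite $I\subset\mathbf Z$, let $\mathcal A_I=\operatorname{End}(V^{\otimes I})$. Let $\mathcal A$ be the union of these algebras, embedded in one another by tensoring with the identity. Every nonzero two-sided ideal of $\mathcal A$ contains 1, because this is true of matrix algebras. Functions of one row of $X$ are regarded as diagonal operators.

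For an interval $J$, let $T_J=\Lambda_JW_2^{\otimes J}$, where $\Lambda_J$ is the diagonal operator of the site weights and horizontal weights in $J$. For $a\in\mathcal A$, the operator

$$\alpha(a)=T_J\,a\,T_J^{-1}$$

does not depend on $J$ once $J$ is large. This defines an automorphism of $\mathcal A$ that commutes with horizontal translation. Both $\alpha$ and $\alpha^{-1}$ enlarge supports by at most one site on each side.

If $f=\prod_tf_t$, where $f_t$ depends on row $t$, put

$$\Psi_\theta f=\prod_t\alpha^t(f_t),$$

with $t$ increasing from left to right. Extend $\Psi_\theta$ linearly, and put $\Psi_\theta g=\Psi_\theta\bar g$ for a statistic $g$. If $f$ depends on rows $\le t$ and $f'$ on rows $\ge t$, then $\Psi_\theta(ff')=\Psi_\theta f\,\Psi_\theta f'$.

**Lemma 1.** *Assume (R1), and let $f$ depend on $R_m$.*

*(a) For $n\ge 2m+2$, we have $E_\theta[f\mid X_{\partial R_n}=\xi]=\ell_{\theta,\xi}(\Psi_\theta f)$. Here $\ell_{\theta,\xi}$ is a linear form on $\mathcal A_{[-n,n]}$ that is smooth in $\theta$ and does not depend on $f$.*

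*(b) $\Psi_\theta$ maps the local functions of any two consecutive rows onto $\mathcal A$.*

*(c) Let $P$ be a Gibbs measure. If $P(f_-ff_+)=0$ for all local $f_-$ on rows $<-m$ and $f_+$ on rows $>m$, then $\Psi_\theta f=0$.*

*(d) $\Psi_\theta f=0$ if and only if $E_\theta[f\mid X_{\partial R_m}]\equiv0$.*

*Proof.* (a) We have $Z_n1=\langle l,T_{-n}\cdots T_nr\rangle$. The vectors $l,r$ come from the bottom and top boundaries, and $T_t$ is $T_{[-n,n]}$ multiplied on the left by positive functions of the two end sites. To obtain $Z_nf$ for a product $f$, insert $f_t$ just before $T_t$. Now move all insertions to the place just before $T_0$. The operators that arise are supported in $[-2m,2m]$, so each conjugation acts as $\alpha$ or $\alpha^{-1}$. This gives

$$Z_nf=\langle l,\;T_{-n}\cdots T_{-1}(\Psi_\theta f)\,T_0\cdots T_nr\rangle .$$

(b) Let $E_a$ be the projection on colour $a$ at one site. Then

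$$\alpha^{-1}(E_b)E_a=W_2^{-1}E_bW_2E_a=W_2(b,a)\,W_2^{-1}e_be_a^T.\tag{7}$$

These operators span $\operatorname{End}(V)$. Taking tensor products proves the claim for rows $-1,0$. Powers of $\alpha$ give the other pairs of rows.

(c) By (a) and (b), $P=\omega\circ\Psi_\theta$ on local functions, for a linear form $\omega$ with $\omega(1)=1$. By (b), the hypothesis says that $\omega$ vanishes on the ideal generated by $\Psi_\theta f$. This ideal must be zero.

(d) The "if" part follows from (c). Conversely, if $\Psi_\theta f=0$, then $Z_nf=0$ for large $n$ by (a). Using (6) with $\varphi=1$, we descend to $Z_mf=0$. ∎

#### A.3.2 Second step: the rank of a window

Let $\mathcal S$ be a finite-dimensional subspace of a vector space, and let $e$ be a linear map of that space. The *defect* of $e$ on $\mathcal S$ is

$$\operatorname{def}(e)=\dim(\mathcal S+e\mathcal S)-\dim\mathcal S .$$

It equals the codimension in $\mathcal S$ of $\{\phi\in\mathcal S:e\phi\in\mathcal S\}$. From this description, scalars have defect zero and

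$$\operatorname{def}(e+e')\le\operatorname{def}(e)+\operatorname{def}(e'),\qquad \operatorname{def}(ee')\le\operatorname{def}(e)+\operatorname{def}(e').\tag{8}$$

For a subspace $\mathcal S\subset V^{\otimes n}$, put $\rho(\mathcal S)=q^{-n}\dim\mathcal S$. Let $\gamma=1-1/(2q^3)$.

**Lemma 2.** *Let $B_1,\dots,B_n$ be invertible $q\times q$ matrices with no zero entry, and put $\mathcal E_i=\operatorname{span}(1,k,B_i^{-1}kB_i)$. For every subspace $\mathcal S\subset V^{\otimes n}$, the span $\mathcal S'$ of $(\mathcal E_1\otimes\cdots\otimes\mathcal E_n)\mathcal S$ satisfies $\rho(\mathcal S')\ge\rho(\mathcal S)^\gamma$.*

*Proof.* We use induction on $n$, as for isoperimetric inequalities on product spaces. The cases $n=0$ and $\mathcal S=0$ are trivial.

Write elements of $V^{\otimes n}$ as $\sum_ae_a\otimes\phi_a$. Let $\mathcal S_a$ be the space of components $\phi_a$ of those elements of $\mathcal S$ with $\phi_1=\dots=\phi_{a-1}=0$. Then $\rho(\mathcal S)$ is the average of the numbers $\rho_a=\rho(\mathcal S_a)$. Let $\rho_+$ be their maximum.

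Let $\mathcal T$ be the span of $(1\otimes\mathcal E_2\otimes\cdots\otimes\mathcal E_n)\mathcal S$. The corresponding space $\mathcal T_a$ contains $(\mathcal E_2\otimes\cdots\otimes\mathcal E_n)\mathcal S_a$. By induction, $\rho(\mathcal T_a)\ge\rho_a^\gamma\ge\rho_a\rho_+^{\gamma-1}$.

Let $\mathcal T'$ be the span of $(\operatorname{End}(V)\otimes1)\mathcal T$. It contains each $V\otimes\mathcal T_a$. Hence

$$\rho(\mathcal T)\ge\rho(\mathcal S)\rho_+^{\gamma-1},\qquad\rho(\mathcal T')\ge\rho_+^\gamma .$$

As in (7), $\operatorname{End}(V)$ is spanned by the $q^2$ words $(B_1^{-1}kB_1)^ik^j$ with $0\le i,j<q$. Each has length less than $2q$. So (8), applied on $\mathcal T$, gives

$$\dim\mathcal T'-\dim\mathcal T\le2q^3(\dim\mathcal S'-\dim\mathcal T).$$

By the inequality of arithmetic and geometric means,

$$\rho(\mathcal S')\ge\gamma\rho(\mathcal T)+(1-\gamma)\rho(\mathcal T')\ge\rho_+^{\gamma-1}\big(\gamma\rho(\mathcal S)+(1-\gamma)\rho_+\big)\ge\rho(\mathcal S)^\gamma.\qquad∎$$

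**Lemma 3.** *There is $c>0$ such that, for all $m$,*

$$\dim\Psi_*\mathcal V(R_m)=\operatorname{rank}M_m(\theta_*)\ge c\,q^{8m+4}.$$

*Proof.* The equality follows from Lemma 1(d). The rank is also the dimension of $\mathcal O_m=\{Z_m\bar g:g\in\mathcal V(R_m)\}$, a nonzero subspace of $V^{\otimes(8m+4)}$.

Let $\varphi$ be a product of factors $1$ or $k$ over $\partial R_m$. Let $\varphi'$ be such a product over the outward neighbours of these sites. For $g\in\mathcal V(R_m)$, the function $\varphi'\varphi\bar g$ is the conditional mean of a statistic on $R_{m+2}$. Applying (6) twice, we see that one fixed linear map sends $Z_{m+2}(\varphi'\varphi\bar g)$ to

$$(\mathbf W^{-1}\varphi'\mathbf W)\,\varphi\,\Omega\,Z_m\bar g .$$

Lemma 2, applied to $\Omega\mathcal O_m$, gives $\rho(\mathcal O_{m+2})\ge q^{-16}\rho(\mathcal O_m)^\gamma$. By induction,

$$\rho(\mathcal O_m)\ge\min\{\rho(\mathcal O_0),\ \rho(\mathcal O_1),\ q^{-16/(1-\gamma)}\}.\qquad∎$$

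#### A.3.3 Third step: detection in every phase

This is the only place where (R2) is used.

**Lemma 4.** *Let $g\in\mathcal V(R_n)$ with $\Psi_*g\neq0$, and let $P$ be any Gibbs measure for $\theta_*$. There are a statistic $u$ depending only on sites outside $R_n$, and a site $s$, such that $E_P[(gu)\circ\tau_s]\ne0$.*

*Proof.* We first treat one particular phase, and then pass to the others.

*A reflection positive phase.* Let $P^\circ$ be a weak limit of the Gibbs laws on tori of even side. It is a homogeneous Gibbs measure. By (R2), it is invariant under the reflection $\vartheta$ in row 0. For local functions of the rows $\le0$, put

$$\langle f,f'\rangle=P^\circ(f\cdot\vartheta f').$$

This symmetric form is positive semidefinite. Indeed, given row 0 and the opposite row, the two halves of a torus are independent and are mirror images in law. Let $\mathcal H$ be the associated Hilbert space.

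Multiplication by a local function $\varphi$ of row 0 is bounded on $\mathcal H$, because $\|\varphi\|_\infty^2-\varphi^2$ is the square of another such function. The shift $S$ by one row downwards is symmetric. Iterating the Schwarz inequality gives

$$\|Sf\|\le\|f\|^{1-2^{-j}}\|S^{2^j}f\|^{2^{-j}}\le\|f\|^{1-2^{-j}}\|f\|_\infty^{2^{-j}}.$$

So $S$ is a self-adjoint contraction.

We claim that $S$ is injective. Given $f$ on rows $\le 0$, Lemma 1(b) provides $f'$ on rows $-2,-1$ with $\Psi_*f'=\Psi_*f$. Then $\Psi_*\big((f-f')\,\vartheta(f-f')\big)=0$, so $\|f-f'\|=0$ by Lemma 1(a). Thus $S$ has dense range. Being self-adjoint, it is injective.

Let $\mathcal H_Y$ be the closed span of the $\bar u$, where $u$ is a statistic on rows $\le0$. It is invariant under $S$. The restriction of $S$ to it is self-adjoint and injective, so $S\mathcal H_Y$ is dense in $\mathcal H_Y$.

Since $S\bar u$ does not use row 0, multiplication by $k(X_{(i,0)})$ maps $S\mathcal H_Y$ into $\mathcal H_Y$. By density it preserves $\mathcal H_Y$. So do its powers, and therefore all local functions of row 0. Starting from the constant 1, these multiplications and $S$ generate every local function of the rows $\le0$. Hence $\mathcal H_Y=\mathcal H$.

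Now consider $P^\circ(f_-\bar gf_+)$, with $f_-$ on rows $<-n$ and $f_+$ on rows $>n$. By translation and reflection, regard $f_-$ and $f_+$ as elements of $\mathcal H$. The resulting bilinear form is bounded, since it is given by a finite sum of products of $S$ and multiplications on row 0.

If $E_{P^\circ}[gu]=0$ for every statistic $u$ outside $R_n$, this form vanishes on $\mathcal H_Y\times\mathcal H_Y$, hence everywhere. Lemma 1(c) then gives $\Psi_*g=0$. So there is $u$ outside $R_n$ with $E_{P^\circ}[gu]\neq0$.

*The other phases.* Suppose that the conclusion fails for $P$. Take the $u$ just found, and a square containing $R_n$ and the support of $u$. Tile a large square by $j^2$ translates of it. Under $P$, the corresponding translates of $gu$ are bounded martingale differences, because each is orthogonal to all statistics of the other tiles. By Azuma's inequality, their average $A_j$ satisfies

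$$P(|A_j|>\varepsilon)\le2e^{-c\varepsilon^2j^2}.$$

On the large square, the ratio of the marginals of any two Gibbs measures is at most $e^{Cj}$. Hence $A_j\to0$ in $P^\circ$-probability. But $A_j$ is bounded, and its mean under $P^\circ$ is $E_{P^\circ}[gu]\ne0$. This is a contradiction. ∎

#### A.3.4 Fourth step: reordering

Let $\mathcal F$ be the free real unital algebra on symbols $[s,y]$, with $s\in\mathbf Z^2$ and $y\in G$. For $\theta$ satisfying (R1), define a homomorphism $\Phi_\theta:\mathcal F\to\mathcal A$ by

$$\Phi_\theta[s,y]=\Psi_\theta 1_{\{Y_s=y\}}.$$

A word of $\mathcal F$ may use a site many times and in any order, so it need not correspond to a statistic. With this freedom the parameter is easy to recover.

**Lemma 5.**

*(a) $\Phi_*$ is onto.*

*(b) If $\theta\in\mathcal P$ satisfies (R1) and $\ker\Phi_\theta\subset\ker\Phi_*$, then $\theta$ is a relabelling of $\theta_*$.*

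*(c) If $\partial_v\Phi$ vanishes on $\ker\Phi_*$, then $v=0$.*

*Proof.* For a polynomial $L$ on $\mathbf R^G$, obtain $L[s]\in\mathcal F$ by substituting the symbols $[s,y]$ in any order. Its image $\Phi_\theta L[s]$ is $\Psi_\theta$ applied to the function $L(K(x_s,\cdot))$. This image is zero exactly when $L$ vanishes on the rows of $K$.

By (R3), there are polynomials $L_a$ equal to 1 on row $a$ of $K_*$ and to 0 on its other rows. For a local function $f$, put $w_f=\sum_xf(x)\prod_sL_{x_s}[s]$, with the factors ordered by rows. Then

$$\Phi_\theta w_f=\Psi_\theta f\qquad\text{whenever }K=K_*.\tag{9}$$

With Lemma 1(b), this proves (a).

For (b) and (c), put

$$f_\theta=1_{\{x_{\partial R_0}=\eta\}}\big(1_{\{x_0=a\}}-\pi_\theta(a|\eta)\big).$$

By Lemma 1(d), $\Psi_\theta f_\theta=0$.

(b) Every polynomial vanishing on the rows of $K$ vanishes on the $q$ distinct rows of $K_*$. So $K=K_*$ after a relabelling, which does not change $\ker\Phi_\theta$. By (9), $\Psi_*f_\theta=0$. Thus $f_\theta$ has mean zero under $\theta_*$, which says that $\pi_*(a|\eta)=\pi_\theta(a|\eta)$. We conclude by (5).

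(c) The polynomial $L(z)=L_a(z)(z_y-K_*(a,y))$ vanishes on the rows of $K_*$. The $a$-th diagonal entry of $\partial_v\Phi(L[0])$ is $\partial_vK(a,y)$. So $\partial_vK=0$, and (9) holds along the line $\theta_*+tv$.

It follows that $\Psi_\theta f_{\theta_*}$ vanishes at $\theta_*$ together with its derivative in direction $v$. By Lemma 1(a), for large $n$,

$$0=\partial_vE_\theta[f_{\theta_*}\mid X_{\partial R_n}]=P_*(X_{\partial R_0}=\eta\mid X_{\partial R_n})\;\partial_v\pi_\theta(a|\eta).$$

The first factor is positive, so (5) gives $v=0$. ∎

We now return to statistics. We use one of two homomorphisms $\mathbf\Phi$ on $\mathcal F$:

- $\mathbf\Phi=(\Phi_*,\Phi_\theta)$, with values in $\mathcal A\oplus\mathcal A$, where $\theta$ satisfies (R1);
- $\mathbf\Phi=\Phi_*+\sum_{j=1}^{d_0}\epsilon_j\,\partial_j\Phi$, where the $\epsilon_j$ are central symbols with $\epsilon_i\epsilon_j=0$.

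In each case, define $\mathbf\Psi$ on statistics in the same way from $\Psi_\theta$. For $w\in\mathcal F$, let $w^s$ be its translate by $s$.

**Lemma 6.** *Given $w_1,\dots,w_r\in\mathcal F$, there are a site $s$ and statistics $g_0,\dots,g_r$ such that*

$$\Psi_*g_0\neq0,\qquad \mathbf\Psi g_i=\mathbf\Psi g_0\cdot\mathbf\Phi(w_i^s)\quad(1\le i\le r).$$

*Proof.* Let $R_a$ contain all sites occurring in the $w_i$. For large $m$, put $n=\lfloor m/(4a+1)\rfloor$ and

$$s_j=\big((4a+1)j,\ m+a+1\big),\qquad 1\le j\le n .$$

The cells $R_a+s_j$ lie above $R_m$. Operators attached to different cells commute, since their supports become disjoint after applying $\alpha^{-(m+a+1)}$.

Let $B_j$ be the union of $R_m$ and the first $j$ cells, and put $\mathcal S_j=\mathbf\Psi\mathcal V(B_j)$. These spaces increase with $j$. If $g\in\mathcal V(B_{j-1})$ and $s$ belongs to the $j$-th cell, then

$$\mathbf\Psi g\cdot\mathbf\Phi[s,y]=\mathbf\Psi\big(g\,1_{\{Y_s=y\}}\big)\in\mathcal S_j.\tag{10}$$

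All operators involved are supported in $[-2m-3a-1,\,2m+3a+1]$. So $\dim\mathcal S_n\le Cq^{8m}$, with $C$ independent of $m$. For some $j$, therefore,

$$\dim\mathcal S_j-\dim\mathcal S_{j-1}\le Cq^{8m}/n .$$

By (10), this bounds the defect on $\mathcal S_{j-1}$ of right multiplication by each symbol of the $j$-th cell. By (8), the subspace

$$\{\phi\in\mathcal S_{j-1}:\ \phi\cdot\mathbf\Phi(w_i^{s_j})\in\mathcal S_{j-1}\text{ for all }i\}$$

has codimension at most $C'q^{8m}/m$ in $\mathcal S_{j-1}$.

By Lemma 3, the elements of $\mathcal S_{j-1}$ with zero $\Psi_*$-component have codimension at least $cq^{8m}$. For large $m$, the displayed subspace therefore contains some $\phi=\mathbf\Psi g_0$ with $\Psi_*g_0\ne0$. This $g_0$ and $s=s_j$ have the required property. ∎

We shall use Lemma 6 when $\mathbf\Phi(w)$ is $(1,0)$ or $\epsilon_i$. In these cases $\mathbf\Phi(w^s)=\mathbf\Phi(w)$ for every $s$. Indeed, $\Phi_\theta(w^s)$ is the image of $\Phi_\theta w$ under an automorphism depending smoothly on $\theta$. In the second case the derivative of that automorphism contributes nothing, because $\Phi_*w=0$.

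#### A.3.5 Conclusion

*Proof of Proposition 1.* Let $g\in\mathcal V(R_m)$ satisfy $g^TM_m(\theta)=0$. Under the common law of $Y$, we then have $E[(gu)\circ\tau_s]=0$ for all $s$ and all $u$ outside $R_m$. By Lemma 4,

$$g^TM_m(\theta)=0\ \Longrightarrow\ \Psi_*g=0.\tag{11}$$

Lemma 3 now gives $\operatorname{rank}M_m(\theta)\ge cq^{8m+4}$ for all $m$. Each boundary site enters $Z_m$ through a single edge. If $W_1$ or $W_2$ were singular, this rank would be at most $(q-1)^{4m+2}q^{4m+2}$. So $\theta$ satisfies (R1).

Suppose that $\theta$ is not a relabelling of $\theta_*$. By Lemma 5, $\Phi_*(\ker\Phi_\theta)$ is a nonzero ideal of $\mathcal A$. Hence some $w$ has $(\Phi_*w,\Phi_\theta w)=(1,0)$. Lemma 6 gives a statistic $g_1$ with $\Psi_*g_1\neq0$ and $\Psi_\theta g_1=0$. By Lemma 1(d), this contradicts (11). ∎

*Proof of Proposition 2.* Let

$$\mathcal J=\{(\partial_j\Phi\,w)_{j\le d_0}:w\in\ker\Phi_*\}\subset\mathcal A^{d_0}.$$

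By Leibniz's rule and Lemma 5(a), this space is stable under left and right multiplication by $\mathcal A$. Let $E$ be the space of $z\in\mathbf R^{d_0}$ such that $(z_j1)_j\in\mathcal J$.

Take $(a_j)\in\mathcal J$ with all $a_j\in\mathcal A_I$, and let $e_{xx'}$ be the matrix units of $\mathcal A_I$. We have

$$\sum_{x''}e_{x''x}\,a_j\,e_{x'x''}=a_j(x,x')\,1 .$$

So each vector of entries $(a_j(x,x'))_j$ lies in $E$. If $v\perp E$, it follows that $\partial_v\Phi$ vanishes on $\ker\Phi_*$, and $v=0$ by Lemma 5(c). Hence $E=\mathbf R^{d_0}$. In other words, there are $w_i$ with $\mathbf\Phi(w_i)=\epsilon_i$.

Lemma 6 gives statistics with $\Psi_*g_0\ne0$ and $\mathbf\Psi g_i=\epsilon_i\Psi_*g_0$. By Lemma 1(a), for a large $n$ and $1\le i\le d_0$,

$$E_*[g_i\mid X_{\partial R_n}]=0,\qquad\partial_vE_\theta[g_i\mid X_{\partial R_n}]=v_i\,E_*[g_0\mid X_{\partial R_n}].\tag{12}$$

Let $u$ be a statistic outside $R_n$, and put $g_i'=(g_iu)\circ\tau_s$. Say that $(u,s)$ *fits in* $R_m$ if the translates of $R_n$ and of the support of $u$ lie in $R_m$. In that case, condition on $X$ outside the translate of $R_n$, and differentiate. Since the conditional mean of the translate of $g_i$ vanishes at $\theta_*$, only its own derivative contributes. So (12) gives

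$$g_i'^{\,T}M=0,\qquad g_i'^{\,T}\partial_vM=v_i\,g_0'^{\,T}M\qquad(1\le i\le d_0).\tag{13}$$

We claim that, for all large $m$ and each $Q\in\mathcal C_m(\theta_*)$, some $(u,s)$ fitting in $R_m$ has $g_0'^{\,T}Q\ne0$. Otherwise, take counterexamples with $m\to\infty$. A weak limit of the underlying hidden laws is a Gibbs measure for $\theta_*$, under which every $(g_0u)\circ\tau_s$ has mean zero. This contradicts Lemma 4.

Apply the claim to $Q=M\mu$, and choose $i$ with $v_i\ne0$. By (13), $g_i'$ is orthogonal to $\operatorname{Ran}M$ but not to $\partial_vM\mu$. ∎

### A.4 Proof of the theorems

*Proof of Theorem 1.* By Proposition 2 and compactness, at $m=m_1$ we have

$$\operatorname{dist}(\partial_vM\mu,\operatorname{Ran}M)\ge c\|v\|$$

for all $v$ and all probabilities $\mu$. Since $\mathcal C_{m_1}(\theta_*)\subset\operatorname{Ran}M$, Taylor's formula and relabelling give the required bound when $\delta(\theta,\theta_*)\le\delta_0$, for some $\delta_0>0$. Taking marginals maps $\mathcal C_m(\theta)$ linearly into $\mathcal C_{m_1}(\theta)$. So this local bound holds for every $m\ge m_1$, with a constant depending on $m$.

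The set $\Theta_0=\{\theta\in\Theta:\delta(\theta,\theta_*)\ge\delta_0\}$ is compact. Suppose that $\mathcal C_m(\theta_m)$ meets $\mathcal C_m(\theta_*)$ for infinitely many $m$, with $\theta_m\in\Theta_0$. Passing to limits, we obtain $\theta\in\Theta_0$ and Gibbs measures for $\theta$ and $\theta_*$ with the same law of $Y$. This contradicts Proposition 1.

So for some $m_0\ge m_1$, the distance between $\mathcal C_{m_0}(\theta)$ and $\mathcal C_{m_0}(\theta_*)$ is positive on $\Theta_0$. It is continuous in $\theta$, hence bounded below there. Since $\delta$ is bounded on $\Theta$, the theorem follows. ∎

*Proof of Theorem 2.* Let the data have parameter $\theta$ on $D$, and fix $m$. Given $X$ outside the windows, the $N_m$ observed patterns are independent, and their laws are columns of $M_m(\theta)$. The conditional mean of $\widehat Q_m$ is $\overline Q_m=M_m(\theta)\mu$, where $\mu$ is the empirical law of the hidden boundaries. In particular, $\overline Q_m\in\mathcal C_m(\theta)$.

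The conditional mean of $\|\widehat Q_m-\overline Q_m\|$ is at most $N_m^{-1/2}$. The bounded differences inequality then gives

$$P\big(\|\widehat Q_m-\overline Q_m\|\ge(1+x)N_m^{-1/2}\big)\le e^{-x^2}.\tag{14}$$

Take $\theta=\theta_*$, and put $\Sigma=\sum_{m\le m_D}2^{-m}\|\widehat Q_m-\overline Q_m\|$. We have $N_m\ge|D|/(4(2m+3)^2)$. By the triangle inequality for the sub-Gaussian norm, $|D|^{1/2}\Sigma$ has sub-Gaussian tails with absolute constants.

The criterion (2) is at most $\Sigma$ at $\theta_*$, and therefore also at $\widetilde\theta$. Once $m_D\ge m_0$, Theorem 1 gives $c_0\,\delta(\widetilde\theta,\theta_*)\le2^{m_0+1}\Sigma$. ∎

*Proof of Theorem 3.* The other relabellings of $\theta_*$ are at positive distance from $\Theta$. So Theorem 2 gives $\widetilde\theta-\theta_*=O_P(|D|^{-1/2})$.

Fix $m$, and write $M=M_m(\theta_*)$ and $N=N_m$. Singular values are Lipschitz functions of the matrix. Hence $\widetilde M$ has the same rank as $M$ with probability tending to one, and $\widetilde M-M=O_P(N^{-1/2})$. On matrices of fixed rank, the pseudo-inverse and the projection on the range are smooth.

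It follows that $\widetilde\kappa_m=\kappa_m+O_P(N^{-1/2})$, where $\kappa_m$ is (4) with $M$ and $\theta_*$ in place of $\widetilde M$ and $\widetilde\theta$. Proposition 2, applied to $M^+M\mu$, shows that $\kappa_m>0$ for $m\ge m_1$. With probability tending to one, the selected window is thus the least $m$ with $\kappa_m>0$. It remains to treat a fixed $m$ with $\kappa_m>0$.

Write $\overline Q=M\mu$ as in the preceding proof, and define

$$\Delta=\operatorname{diag}(\overline Q)^{-1/2},\qquad \mu^\circ=M^+\overline Q,\qquad Bv=\Pi\Delta\,\partial_vM\mu^\circ,$$

where $\Pi$ is the orthogonal projection onto $(\operatorname{Ran}\Delta M)^\perp$. All entries of $M$ are positive, since $K_*$ has no zero column. So these objects are continuous functions of $\mu$ on a compact simplex. Since $\kappa_m>0$, the least singular value of $B$ is bounded below. The matrices $\widetilde\Delta,\widetilde\Pi,\widetilde B$ and the vector $\widetilde\mu=\widetilde M^+\widehat Q_m$ differ from $\Delta,\Pi,B$ and $\mu^\circ$ by $O_P(N^{-1/2})$.

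Put $\widetilde A=\widetilde\Pi\widetilde\Delta$. We have $\widetilde A\widetilde M=0$ and $M_m(\widetilde\theta)\widetilde\mu=\widetilde M\widetilde\mu$. Therefore

$$\begin{aligned}\widetilde A\,\overline Q&=\widetilde A(M-\widetilde M)(\mu^\circ-\widetilde\mu)+\widetilde A\big(M-M_m(\widetilde\theta)\big)\widetilde\mu\\&=\widetilde B(\theta_*-\widetilde\theta)+O_P(N^{-1}).\end{aligned}$$

Let $\zeta=\sqrt N\,\Pi\Delta(\widehat Q_m-\overline Q)$. Substituting in (3), we obtain

$$\sqrt N(\widehat\theta-\theta_*)=(B^TB)^{-1}B^T\zeta+o_P(1),\qquad U=\|\zeta-B(B^TB)^{-1}B^T\zeta\|^2+o_P(1).$$

Given $X$ outside the windows, $\zeta$ is a normalized sum of $N$ independent, centred, uniformly bounded vectors. Its conditional covariance is exactly

$$\Pi\Delta\big(\operatorname{diag}\overline Q-M\operatorname{diag}(\mu)M^T\big)\Delta\Pi=\Pi .$$

This projection has rank $\nu+d$, and its range contains that of $B$.

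Consider any sequence of values of the conditioning variables, and a subsequence along which $\mu$ converges. By Lindeberg's theorem, $(B^TB)^{-1/2}B^T\zeta$ and the squared residual converge to independent $\mathcal N(0,I_d)$ and $\chi^2_\nu$ variables. The limit does not depend on the subsequence. The convergence is therefore uniform in the conditioning, and holds unconditionally. ∎

*Proof of Theorem 4.* Apply Theorem 1 to a compact neighbourhood $\Theta'$ of $\Theta$ in $\mathcal P$. For $t>0$, put

$$A_t=\{\operatorname{dist}(\widehat Q_{m_0},\mathcal C_{m_0}(\theta_*))\le c_0t/4\}.$$

By (14), for data with parameter $\theta_*$ on $D$, and for $\theta\in\Theta'$ with $\delta(\theta,\theta_*)\ge t/2$,

$$P(A_t^c)\le Ce^{-c|D|t^2},\qquad\psi_{\theta,D}(A_t)\le Ce^{-c|D|t^2}.\tag{15}$$

Part (a) follows by taking $t=\delta(\theta,\theta_*)$ in the inequality

$$\mathrm{KL}(\psi_{\theta_*,D}\|\psi_{\theta,D})\ge-\psi_{\theta_*,D}(A_t)\log\psi_{\theta,D}(A_t)-\log2 .$$

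For (b) and (c), associate to each $\theta\in\Theta$ a grid point $\theta'$ as follows. Round the coordinates of the potential to multiples of $1/|D|$. Round the entries of $(1-1/|D|)K$ upwards to multiples of $1/(|G||D|)$, and add the missing mass of each row to its first entry.

There are $O(|D|^{d_0})$ grid points, and $\|\theta-\theta'\|\le C/|D|$. The energies for $\theta$ and $\theta'$ differ by $O(1)$, and $K'\ge(1-1/|D|)K$. So $\psi_{\theta,D}\le C\psi_{\theta',D}$.

Let $t$ be at least a large multiple of $1/|D|$. On the event $\{\delta(\theta^{\rm ML},\theta_*)\ge t\}$,

$$\psi_{\theta_*,D}(Y_D)\le C\sum_{\theta':\ \delta(\theta',\theta_*)\ge t/2}\psi_{\theta',D}(Y_D).$$

The true law of $Y_D$ is at most $e^b\psi_{\theta_*,D}$, with $b=0$ in case (b) and $b=O(|D|^{1/2})$ in case (c). Summing over $A_t$ and using (15), we find

$$P\big(\delta(\theta^{\rm ML},\theta_*)\ge t\big)\le C\big(1+e^b|D|^{d_0}\big)e^{-c|D|t^2}.$$

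Both rates follow. ∎

## References

**Estimation for perfectly observed fields.**

[1] Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *J. Roy. Statist. Soc. B* **36**, 192–236.

[2] Comets, F., & Janžura, M. (1998). A central limit theorem for conditionally centred random fields with an application to Markov fields. *J. Appl. Probab.* **35**, 608–621.

**Estimation for imperfectly observed fields.**

[3] Younes, L. (1991). Maximum likelihood estimation for Gibbsian fields. In Possolo, A. (ed.), *Spatial Statistics and Imaging*, IMS Lecture Notes–Monograph Series **20**.

[4] Younes, L. (1989). Parametric inference for imperfectly observed Gibbsian fields. *Probab. Theory Related Fields* **82**, 625–645.

[5] Comets, F., & Gidas, B. (1992). Parameter estimation for Gibbs distributions from partially observed data. *Ann. Appl. Probab.* **2**, 142–170.

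[6] Frigessi, A., & Piccioni, M. (1990). Parameter estimation for two-dimensional Ising fields corrupted by noise. *Stochastic Process. Appl.* **34**, 297–311.

[7] Almeida, M. P., & Gidas, B. (1993). A variational method for estimating the parameters of MRF from complete or incomplete data. *Ann. Appl. Probab.* **3**, 103–136.

[8] Lai, T. L., & Lim, J. (2015). Asymptotically efficient parameter estimation in hidden Markov spatio-temporal random fields. *Statist. Sinica* **25**, 403–421.

[9] Goel, S., Kane, D., & Klivans, A. (2019). Learning Ising models with independent failures. *Proc. Conference on Learning Theory*.

[10] Lee, S., Mukherjee, R., & Mukherjee, S. (2025). Inference on Gaussian mixture models with dependent labels. arXiv:2510.06501.

**Hidden Markov chains and incidental parameters.**

[11] Alexandrovich, G., Holzmann, H., & Leister, A. (2016). Nonparametric identification and maximum likelihood estimation for hidden Markov models. *Biometrika* **103**, 423–434.

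[12] Bickel, P. J., Ritov, Y., & Rydén, T. (1998). Asymptotic normality of the maximum-likelihood estimator for general hidden Markov models. *Ann. Statist.* **26**, 1614–1635.

[13] Kiefer, J., & Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* **27**, 887–906.

[14] Bonhomme, S. (2012). Functional differencing. *Econometrica* **80**, 1337–1385.

**Lattice systems.**

[15] Pérez-García, D., Verstraete, F., Wolf, M. M., & Cirac, J. I. (2008). PEPS as unique ground states of local Hamiltonians. *Quantum Inf. Comput.* **8**, 650–663.

[16] Araki, H., & Evans, D. E. (1983). On a C\*-algebra approach to phase transition in the two-dimensional Ising model. *Comm. Math. Phys.* **91**, 489–503.

[17] Fröhlich, J., Israel, R., Lieb, E. H., & Simon, B. (1978). Phase transitions and reflection positivity. I. *Comm. Math. Phys.* **62**, 1–34.
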